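\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pc}{p^{\mathrm{cell}}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{Optimal Caching Placement over All Codes for a Symmetric Rayleigh-Fading Femto-caching Cluster}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the minimum frame error rate (FER) of a femto-caching cluster over all caching placements and all channel codes. The helpers have equal memories, their gains to the served user are i.i.d.\ quasi-static Rayleigh, and the files are long. A placement may be nonlinear and may mix different files. We prove that, for every popularity distribution, it is optimal to encode each file by its own maximum-distance separable code and to spread it evenly over all helpers. The result is exact at finite signal-to-noise ratio (SNR) in two settings. With fixed channel phases and no channel knowledge at the helpers, it holds whenever a single link supports the delivery rate with probability at least one half. With phases that vary independently from symbol to symbol, it holds at every rate, even if the helpers know the gains. We also obtain the complete tradeoff among memory, file diversity, channel diversity and multiplexing gain below one. This tradeoff is the same for frame and bit errors, and it is unchanged by full channel knowledge under a per-codeword power constraint.
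\end{abstract}

\section{Introduction}
Femto-caching stores popular files at helpers close to the users \cite{femto}. When the links fade, the memory of the helpers has two competing uses. It can hold more files, which gives \emph{file diversity}, or it can make a file available over more links, which gives \emph{channel diversity}.

Song, Song and Choi \cite{song} studied this tradeoff in a cluster of helpers with i.i.d.\ Rayleigh links. For whole-file copies and selection of the strongest helper, they showed that a greedy placement minimizes the uncoded bit error rate (BER) when the helpers have at least twice the mean SNR of the base station. They named the FER with channel coding as the practical metric, but set it aside as hard to analyze. Other works optimize within other classes of placements: random whole-file placement \cite{chae}, a combination of copies and disjoint parts \cite{chen}, overlapping uncoded partitions \cite{liu}, and maximum-distance separable (MDS) codes \cite{xu}. The closest to the present paper are \cite{liu} and \cite{hong}. Liu and Tao \cite{liu} computed the outage probability of their partition scheme on the channel considered here. Hong and Choi \cite{hong} studied the allocation of one MDS-coded file over fading links at high and low SNR.

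These works do not bound what an arbitrary placement can do. Coding across files is excluded in \cite{femto}, and its value is left open for the related latency problem in \cite{sengupta}. There is also reason to expect a complicated answer. Over on--off links, the best allocation of even one file can be asymmetric and is hard to find \cite{leong}, and a parity across files can beat separate MDS codes (Remark~\ref{rem:needed}). Over a shared channel, helpers with common content can also send correlated signals.

We show that under Rayleigh fading the answer is nevertheless simple. For a cluster with equal memories and equal mean SNRs, and for long files, our contributions are the following.
\begin{itemize}
\item We determine all achievable vectors of per-file FERs, and hence the minimum average FER for every popularity (Theorem~\ref{thm:main}). Evenly spread per-file MDS codes are optimal. For fixed phases without channel knowledge at the helpers, we require $R\le\log_2(1+\rho\ln2)$, where $R$ is the rate and $\rho$ is the mean SNR of one link. This condition does not depend on the number of helpers or files. For drifting phases no condition on the rate is needed. For fixed phases at higher rates, we determine the minimum only up to a universal constant factor.
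\item We find the exact tradeoff between file diversity and channel diversity (Proposition~\ref{prop:dmt}). At a fixed rate, $N$ helpers of memory $M$ can give diversity order $d\in\{1,\dots,N\}$ to $\lfloor M(N+1-d)\rfloor$ files and no more. The placements of \cite{song,liu} reach $\lfloor MN/d\rfloor$ files.
\item We extend the exact fixed-phase result, under a similar rate condition, to multiple antennas when each helper has at least as many antennas as the user (Theorem~\ref{thm:mimo}).
\end{itemize}

The main work is the converse, which builds on several known ideas. Our memory bound adapts the entropy argument for priority encoding and symmetrical multilevel diversity coding \cite{pet,ryh}. We apply it to information densities, in the spirit of \cite{vh,ppv,hammer}. Symmetry is obtained from Pr\'ekopa's theorem \cite{prekopa}. To exclude correlated signals we prove a Gaussian inequality for all cuts of the cluster at once. With a single cut, this is the question raised by Telatar \cite{telatar} and settled for one receive antenna in \cite{aht}.

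Section~\ref{sec:model} describes the model and Section~\ref{sec:problem} states the problem. Section~\ref{sec:optimal} gives the optimal placement, and Section~\ref{sec:char} describes it at high SNR. Sections~\ref{sec:mimo} and \ref{sec:num} treat multiple antennas and a numerical example, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{System Model}\label{sec:model}
We write $[N]=\{1,\dots,N\}$ and $S^c=[N]\setminus S$. The base of $\log$ is two, and $H_2$ is the binary entropy function.

A cluster has $N$ helpers and serves one user at a time. The library consists of independent, uniformly distributed $B$-bit files $W_1,\dots,W_F$. File $i$ is requested with probability $q_i$, where $q_1\ge\dots\ge q_F$. All terminals may share a random variable $U$, independent of the files and the channel. Helper $j$ stores $Z_j$, an arbitrary function of $(W_1,\dots,W_F,U)$ with at most $2^{MB}$ values.

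When file $i$ is requested, helper $j$ sends $X_j\in\mathbb{C}^n$ with $\|X_j\|^2\le n$. This signal is a function of $i$, $Z_j$, $U$ and the channel knowledge of the helpers. The user receives
\begin{equation}
Y_t=\sqrt{\rho}\sum_{j=1}^N\sqrt{g_j}\,\omega_{j,t}X_{j,t}+\Xi_t,\qquad t=1,\dots,n .
\end{equation}
The gains $g_j$ are i.i.d.\ exponential with mean one, the phases $\omega_{j,t}$ are uniform on the unit circle and independent across helpers, and the noise is i.i.d.\ $\mathcal{CN}(0,1)$. Gains, phases, noise and files are independent. The user knows the gains and phases and outputs an estimate of $W_i$. We put $g(S)=\sum_{j\in S}g_j$.

The phases are \emph{fixed} if $\omega_{j,t}=\omega_j$ for all $t$. Then $h_j=\sqrt{g_j}\,\omega_j$ is $\mathcal{CN}(0,1)$. They are \emph{drifting} if they are independent over $t$, as in the phase fading model of \cite{kgg}. We consider four settings.
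\begin{itemize}
\item[A:] The phases are fixed and the helpers have no channel knowledge.
\item[B:] The phases drift and the helpers know all the gains.
\item[C:] The phases are fixed and the helpers know all the gains.
\item[D:] The phases are fixed and the helpers know all the gains and phases.
\end{itemize}
Setting A is the channel of \cite{liu}. Setting B models helpers without a common oscillator. It also covers the helper selection of \cite{song}, because the phases are irrelevant when one helper transmits at a time.

As in \cite{song}, a file may be assigned in advance to the base station instead of the cluster. Its FER is then a given number $\pc\in(0,1]$. For a Rayleigh link of mean SNR $\rho/\beta$, this is $\pc=1-\exp(-\beta(2^R-1)/\rho)$. The choice $\pc=1$ counts a cache miss as an error, as in \cite{liu}.

\section{Problem Formulation}\label{sec:problem}
Fix a rate $R>0$. A vector $\boldsymbol\epsilon\in[0,1]^F$ is \emph{achievable} if some sequence of schemes, with $n\to\infty$ and $B/n\to R$, delivers each file $i$ from the cluster with an error probability whose upper limit is at most $\epsilon_i$. Achievable BER vectors are defined in the same way from the expected fraction of wrong bits. The problem is to find
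\begin{equation}
\textbf{P}:\qquad \bar p^{\,*}=\inf_{\boldsymbol\epsilon\ \text{achievable}}\ \sum_{i=1}^Fq_i\min\{\epsilon_i,\pc\}.
\end{equation}

\begin{definition}[Even MDS Placement]
Let $\mathcal X=\{\mathbf x\in[0,1]^F:\sum_ix_i\le M\}$. In the even MDS placement $\mathbf x\in\mathcal X$, each file is encoded by its own MDS code, and every helper stores a different set of $x_iB$ coded bits of file $i$.
\end{definition}

Under this placement, the helpers outside a set $S$ lack a fraction $1-(N-|S|)x_i$ of file $i$ whenever this number is positive. That fraction has to come over the links in $S$. We therefore define, for $x\ge0$,
\begin{equation}\label{eq:p}
p(x)=p_{R,\rho}(x)=\PP\Big[\exists S\subseteq[N]:\ R\big(1-(N-|S|)x\big)>\log\big(1+\rho g(S)\big)\Big].
\end{equation}
This function is nonincreasing. It equals one for $x<1/N$, because of $S=\emptyset$. For $x\ge1/N$ it is continuous in $(x,\rho)$, since $g(S)$ has a density for $S\neq\emptyset$. Hence the following minimum exists:
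\begin{equation}\label{eq:mds}
\bar p_{\mathrm{MDS}}(\rho)=\min_{\mathbf x\in\mathcal X}\ \sum_{i=1}^Fq_i\min\{p_{R,\rho}(x_i),\pc\}.
\end{equation}

\section{Optimal Caching Placement}\label{sec:optimal}
We show that \eqref{eq:mds} solves \textbf{P}. The upper bound is a standard multiple-access argument.

\begin{lemma}\label{lem:ach}
In all four settings, $(p(x_1),\dots,p(x_F))$ is achievable for every $\mathbf x\in\mathcal X$, without using $U$ or channel knowledge at the helpers.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:ach}.\end{IEEEproof}

For the converse, Fano's inequality is too weak, since it does not force the error probability to one when a cut is violated. Moreover, a nonlinear placement can favor different files for different realizations of the library. We therefore measure information separately for each realization. For a subset $T$ of $\{W_1,\dots,W_F,Z_1,\dots,Z_N\}$, let $P(T\mid U)$ be the conditional probability of the value that $T$ actually takes. Define the random set function
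\begin{equation}\label{eq:eta}
\eta(T)=-\frac1B\log P(T\mid U).
\end{equation}
For this or any other set function $\eta$, put
\begin{equation}
\eta(T\mid T')=\eta(T\cup T')-\eta(T'),\qquad f_i(S)=\eta(W_i\mid Z_{S^c}).
\end{equation}
Thus $f_i(S)$ is the fraction of file $i$ that the helpers outside $S$ lack.

\begin{lemma}[Cut Bound]\label{lem:cut}
Let file $i$ be requested, and fix $S\subseteq[N]$, $\delta\in[0,1/2)$ and $\zeta>0$. Put $e_S=\frac1n\|\sum_{j\in S}h_jX_j\|^2$ for fixed phases and $e_S=g(S)$ for drifting phases. Along any sequence of schemes with $n\to\infty$ and $B/n\to R$,
\[
\PP\Big[\text{at most $\delta B$ bits are wrong, and } R\big(f_i(S)-H_2(\delta)\big)>\log(1+\rho e_S)+\zeta\Big]\to0 .
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:cut}.\end{IEEEproof}

The next lemma assigns a share of the memory to each file, even when the files are mixed. Call a set function $\eta$ \emph{admissible} if it is nondecreasing and submodular, $\eta(W_I)=|I|$ for all $I\subseteq[F]$, and $\eta(Z_j)\le M$ for all $j$.

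\begin{lemma}[Memory Bound]\label{lem:memory}
The values of \eqref{eq:eta} lie in $[0,F]$, and every limit in distribution of \eqref{eq:eta} as $B\to\infty$ is almost surely admissible. For admissible $\eta$ we have $0\le f_i\le1$, and there is $\mathbf x\in\mathcal X$, depending continuously on $\eta$, such that
\begin{equation}\label{eq:level}
\avg_{|S|=s}f_i(S)\ge1-(N-s)x_i\qquad\text{for all $i$ and }0\le s\le N .
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:memory}.\end{IEEEproof}

The last two lemmas use the Rayleigh law. They show that correlated signals and uneven spreading do not help.

\begin{lemma}[Decorrelation]\label{lem:decor}
Let $u_1,\dots,u_N$ be complex vectors of norm at most one, and let $h_1,\dots,h_N$ be i.i.d.\ $\mathcal{CN}(0,1)$. For any thresholds $t_S\le\ln2$,
\begin{equation}\label{eq:decor}
\PP\Big[\forall S:\ \Big\|\sum_{j\in S}h_ju_j\Big\|^2\ge t_S\Big]\le\PP\Big[\forall S:\ \sum_{j\in S}|h_j|^2\ge t_S\Big].
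\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:decor}.\end{IEEEproof}

\begin{lemma}[Symmetrization]\label{lem:sym}
Let $x\ge0$, and let $f$ be a real function on the subsets of $[N]$ with $\avg_{|S|=s}f(S)\ge1-(N-s)x$ for all $s$. Then, for all $R,\rho>0$,
\begin{equation}
\Psi(f):=\PP\big[\forall S:\ Rf(S)\le\log(1+\rho g(S))\big]\le1-p_{R,\rho}(x).
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:sym}.\end{IEEEproof}

\begin{theorem}[Optimality of Even MDS Placement]\label{thm:main}
Consider setting B at any rate, or setting A with
\begin{equation}\label{eq:cond}
R\le\log(1+\rho\ln2).
\end{equation}
A vector $\boldsymbol\epsilon\in[0,1]^F$ is achievable if and only if there is a random vector $\mathbf x$ with values in $\mathcal X$ such that $\epsilon_i\ge\E\,p(x_i)$ for all $i$. Consequently, for every popularity distribution and every $\pc$,
\begin{equation}
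\bar p^{\,*}=\bar p_{\mathrm{MDS}}(\rho).
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:main}.\end{IEEEproof}

Condition \eqref{eq:cond} says that a single link supports rate $R$ with probability at least one half. For $R=1$ it holds from $1.6$ dB upward. In the remaining cases we have the following bounds.

\begin{proposition}\label{prop:other}
At every rate, $0.03\,\bar p_{\mathrm{MDS}}(\rho)\le\bar p^{\,*}\le\bar p_{\mathrm{MDS}}(\rho)$ in settings A and C. In setting D, $\bar p_{\mathrm{MDS}}(N\rho)\le\bar p^{\,*}\le\bar p_{\mathrm{MDS}}(\rho)$, with the same $\pc$ throughout.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:main}.\end{IEEEproof}

\begin{remark}\label{rem:needed}
Three examples show the role of the assumptions.

\emph{Rate.} Let $N=2$, $F=M=1$ and $t=(2^R-1)/\rho$. In setting A, sending the same codeword from both helpers succeeds with probability $e^{-t/2}$. At $t=3$ this exceeds $1-p(1)=(1+t)e^{-t}$. So some rate condition is necessary, although we do not claim that \eqref{eq:cond} is the weakest one.

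\emph{Fading law.} Let $N=3$, $F=2$, $M=1$, and replace the links by perfect ones that fail independently with a small probability $a$. The placement $(W_2,W_1\oplus W_2,W_1)$ loses each file with probability $2a^2-a^3$. The even MDS placement $(\frac12,\frac12)$ gives $3a^2-2a^3$, and every other one loses some file with probability at least $a$.

\emph{Equal mean SNRs.} Give the same three helpers Rayleigh links of mean SNRs $\rho^2,\rho^2,\rho^3$, and let each send its content in one third of the time. The parity placement gives $W_1$ and $W_2$ diversity orders $5$ and $4$. Suppose instead that each file has its own fixed share of each memory. Lemma~\ref{lem:cut} does not use the law of the gains, and it shows that order $5$ requires $W_1$ to survive the loss of $\{1,2\}$ and the loss of $\{3\}$. Likewise, order $4$ requires $W_2$ to survive the loss of any one helper. These take total memory $2$ and $3/2$, and only $3$ is available. This kind of gain is known from asymmetric multilevel diversity coding \cite{mtd}.
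\end{remark}

\section{Characterization of Optimal Caching Placement}\label{sec:char}
For $x\ge1/N$, let $s$ range over the integers in $[N]$ with $(N-s)x<1$, and put $t_s=(2^{R(1-(N-s)x)}-1)/\rho$. The density of $g(S)$ is $y^{s-1}e^{-y}/(s-1)!$ when $|S|=s$. Taking one cut for the lower bound and all cuts for the upper bound gives
\begin{equation}\label{eq:bounds}
\max_s\ e^{-t_s}\frac{t_s^s}{s!}\ \le\ p(x)\ \le\ \sum_s\binom Ns\frac{t_s^s}{s!}.
\end{equation}

\subsection{File diversity versus channel diversity}
Let $R=R_0+r\log\rho$ with $R_0>0$ and $0\le r<1$. The diversity orders $d_1,\dots,d_F$ are \emph{attainable} if there are achievable vectors $\boldsymbol\epsilon(\rho)$ with $\epsilon_i(\rho)\le\rho^{-d_i+o(1)}$ as $\rho\to\infty$. The placement may depend on $\rho$. By \eqref{eq:bounds}, $p(x)=\rho^{-d(r,x)+o(1)}$, where
\begin{equation}\label{eq:d}
d(r,x)=\min_{0\le s\le N:\ (N-s)x<1}\ s\big(1-r+r(N-s)x\big).
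\end{equation}
This calculation parallels the one for the multiple-access channel in \cite{tvz}.

\begin{proposition}[Memory--Diversity--Multiplexing Tradeoff]\label{prop:dmt}
In each of the four settings, and for both FER and BER, $d_1,\dots,d_F$ are attainable if and only if some $\mathbf x\in\mathcal X$ satisfies $d_i\le d(r,x_i)$ for all $i$. For $r=0$ and $d_i\in\{0,\dots,N\}$, this condition is
\begin{equation}\label{eq:tradeoff}
\sum_{i:\,d_i\ge1}\frac1{N+1-d_i}\le M .
\end{equation}
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:char}.\end{IEEEproof}

Condition \eqref{eq:tradeoff} has the same form as the storage bound for worst-case erasures in \cite{pet,ryh}. Whole-file copies require $\sum_id_i/N\le M$. Thus a second order of diversity doubles the memory of a file under copying, while its true cost is a factor $N/(N-1)$.

\subsection{Single-parity placement}
In \cite{song}, the optimal whole-file placement for $M=1$ at high SNR stores the most popular files twice. Over all codes, one of two other placements is optimal to first order.

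\begin{proposition}\label{prop:parity}
Consider setting A or B with $M=1$, $F>N\ge2$ and $\pc=1-\exp(-\beta(2^R-1)/\rho)$, where $R,\beta>0$ are fixed. Then
\begin{equation}\label{eq:parity}
\lim_{\rho\to\infty}\rho\,\bar p^{\,*}=\beta(2^R-1)\sum_{i>N}q_i+\min\Big\{\beta(2^R-1)q_N,\ N(2^{R/N}-1)\sum_{i\le N}q_i\Big\}.
\end{equation}
The first term in the minimum corresponds to storing each of the $N-1$ most popular files with an $(N,N-1)$ parity code. The second corresponds to splitting each of the $N$ most popular files into $N$ uncoded parts.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:char}.\end{IEEEproof}

\section{Multiple Antennas at Helpers and User}\label{sec:mimo}
Let each helper have $L$ antennas, each with energy at most $n$, and let the user have $K$ antennas. The received signal is $Y=\sqrt\rho\sum_jH_jX_j+\Xi$. The $K\times L$ matrices $H_j$ have i.i.d.\ $\mathcal{CN}(0,1)$ entries, stay fixed during delivery, and are known only to the user. Let $\mu_K$ be the median of a sum of $K$ independent unit exponentials, so that $\mu_1=\ln2$.

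\begin{theorem}\label{thm:mimo}
If $K\le L$ and $R\le\log(1+\rho\mu_K)$, the conclusions of Theorem~\ref{thm:main} hold with $\log(1+\rho g(S))$ in \eqref{eq:p} replaced by $\log\det(I+\rho\sum_{j\in S}H_jH_j^\dagger)$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:mimo}.\end{IEEEproof}

\section{Numerical Results}\label{sec:num}
We take $N=5$, $F=10$, $R=1$ and $\pc=1$, as in \cite{liu}. Table~\ref{tab} shows the largest diversity order that can be given to all files.

\begin{table}[h]
\caption{Diversity order for $N=5$ and $F=10$}\label{tab}
\centering
\begin{tabular}{|l|c|c|c|c|}\hline
 & $M=3$ & $M=5$ & $M=7$ & $M=9$\\\hline
Whole-file copies \cite{song} or partitions \cite{liu} & 1&2&3&4\\\hline
Optimum over all codes & 2&4&4&4\\\hline
\end{tabular}
\end{table}

Now let $M=5$, $\rho=10$ dB and $q_i=1/10$. With whole-file copies and helper selection, the best placement stores five files twice and five files three times. Its FER is $(a^2+a^3)/2\approx5.0\times10^{-3}$, where $a=1-e^{-0.1}$. By \eqref{eq:bounds}, the even MDS placement with $x_i=1/2$ has FER below $7.0\times10^{-7}$. If the five helpers must share the power of one selected helper, its FER is still below $6.5\times10^{-4}$.

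\section{Conclusion}\label{sec:concl}
In a symmetric Rayleigh-fading cluster, the search over all placements and channel codes reduces to choosing one number per file. The reduction is exact for drifting phases, and for fixed phases without channel knowledge under \eqref{eq:cond}. In the other cases it gives the exact diversity orders and the bounds of Proposition~\ref{prop:other}. The exact FER in those cases remains open, as does the case of unequal memories or mean SNRs.

\appendices
\section{Proof of Lemma \ref{lem:ach}}\label{app:ach}
The set of achievable vectors is closed, by a diagonal argument. Files with $x_i<1/N$ need not be stored. By continuity of $p$, we may assume that the other $x_i$ are rational. Consider one file, with $x=a/b\in[1/N,1]$. Take $B=b\ell$, encode the file by an $(Na,b)$ Reed--Solomon code over $\mathrm{GF}(2^\ell)$, and give $a$ symbols to each helper.

Fix $\gamma\in(0,1)$. For each helper and each value of its symbols, draw an independent codeword with i.i.d.\ $\mathcal{CN}(0,\gamma)$ entries. A helper whose codeword violates the energy constraint sends zero. This has vanishing probability and is counted as an error. For a candidate $w$ and given channel coefficients, let
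\[
\imath_S(w)=\log\frac{P(Y\mid X_{[N]}(w))}{P(Y\mid X_{S^c}(w))},
\]
where the densities are those induced by the Gaussian inputs. The user looks for a unique $w$ such that
\begin{equation}\label{eq:test}
\imath_S(w)>B\big(1-(N-|S|)x\big)+\sqrt n\qquad\text{whenever }(N-|S|)x<1 .
\end{equation}
These sets $S$ are nonempty. For the true file, $\imath_S/n\to\log(1+\gamma\rho g(S))$ in probability under either phase model. So the true file fails \eqref{eq:test} with probability tending to $p_{R,\gamma\rho}(x)$.

Suppose that the symbols of a wrong candidate differ from the true ones exactly at the helpers in $S$. Any $b$ symbols determine the file, so $(N-|S|)x<1$, and there are at most $2^{B(1-(N-|S|)x)}$ such candidates. Their codewords at $S$ are independent of $(Y,X_{S^c})$, so $\E\,2^{\imath_S(w)}=1$ for each of them. By Markov's inequality, some wrong candidate passes with probability at most $2^{N-\sqrt n}$. Fix codebooks that do at least as well as the average, and let $\gamma\uparrow1$.

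\section{Proof of Lemma \ref{lem:cut}}\label{app:cut}
Let $D$ consist of $U$, $Z_{S^c}$ and all channel coefficients. It determines the signals of the helpers outside $S$. Subtracting their contribution from $Y$ leaves $Y'=V+\Xi$, where $V$ is the contribution of $S$. The estimate is a function of $(D,Y')$.

Let $\mathcal D(w,D)$ be the set of $y'$ for which the estimate is within Hamming distance $\delta B$ of $w$. Each $y'$ lies in at most $2^{BH_2(\delta)}$ of these sets. Let $\mathcal S$ be the event $Y'\in\mathcal D(W_i,D)$, let $\phi$ be the density of $\Xi$, and let $\lambda$ be any probability density on $\mathbb C^n$. The files and $U$ are independent of the channel, so $P(W_i\mid D)=2^{-Bf_i(S)}$. Integrating first over the noise gives
\[
\E\Big[\mathbf 1_{\mathcal S}\,2^{Bf_i(S)}\frac{\lambda(Y')}{\phi(\Xi)}\Big]
=\E\Big[\frac{\lambda(\mathcal D(W_i,D))}{P(W_i\mid D)}\Big]
\le\E\sum_w\lambda(\mathcal D(w,D))\le2^{BH_2(\delta)} .
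\]
Hence, outside an event of probability at most $1/n$, the event $\mathcal S$ implies
\begin{equation}\label{eq:spectrum}
B\big(f_i(S)-H_2(\delta)\big)\le\log\frac{\phi(\Xi)}{\lambda(Y')}+\log n .
\end{equation}

We now choose $\lambda$. For $\sigma\in\{1+k/n:0\le k\le n^2\}$ and $J\subseteq[n]$ with $|J|\le N\sqrt n$, let $\lambda_{\sigma,J}$ be the density of independent circular Gaussians with variance $n$ on $J$ and $\sigma$ off $J$. Let $\lambda$ be the average of these $2^{o(n)}$ densities.

Write $o_P(n)$ for a term that tends to zero in probability after division by $n$. Put $a_t=\sum_j|X_{j,t}|^2$ and take $J=\{t:a_t>\sqrt n\}$. Since $\sum_ta_t\le Nn$, we have $|J|\le N\sqrt n$. The Cauchy--Schwarz inequality gives $|V_t|^2\le\rho g(S)a_t$, so $\|V\|^2/n$ is bounded in probability. We claim that
\begin{equation}\label{eq:energy}
\sum_{t\notin J}|V_t|^2\le n\rho e_S+o_P(n).
\end{equation}
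For fixed phases this follows from $\|V\|^2=n\rho e_S$. For drifting phases, condition on the gains and the transmitted signals. The terms are then independent. Their sum has mean at most $n\rho g(S)$ and variance at most $\rho^2g(S)^2Nn^{3/2}$, so Chebyshev's inequality gives \eqref{eq:energy}.

The noise is independent of $(V,J)$, and $\|\Xi\|^2=n+o_P(n)$. It follows that $\sum_{t\notin J}|Y'_t|^2\le n(1+\rho e_S)+o_P(n)$. With probability tending to one, there is a grid value $\sigma$ with $0\le\sigma-(1+\rho e_S)\le1/n$. For this $\sigma$,
\begin{align*}
\ln\frac{\phi(\Xi)}{\lambda_{\sigma,J}(Y')}
&=(n-|J|)\ln\sigma+|J|\ln n+\sum_{t\notin J}\frac{|Y'_t|^2}{\sigma}+\sum_{t\in J}\frac{|Y'_t|^2}{n}-\|\Xi\|^2\\
&\le n\ln(1+\rho e_S)+o_P(n).
\end{align*}
Since $\lambda\ge2^{-o(n)}\lambda_{\sigma,J}$, the right side of \eqref{eq:spectrum} is at most $n\log(1+\rho e_S)+o_P(n)$. The lemma follows from $B/n\to R$.

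\section{Proof of Lemma \ref{lem:memory}}\label{app:memory}
The function \eqref{eq:eta} is nondecreasing and satisfies $\eta(W_I)=|I|$. Its largest value is $F$, because the files and $U$ determine the caches. Since $Z_j$ has at most $2^{MB}$ values, $\PP[\eta(Z_j)>M+\zeta]\le2^{-\zeta B}$. For two subsets $T,T'$, let $a,b,c$ denote values of $T\setminus T'$, $T'\setminus T$ and $T\cap T'$. Conditionally on $U$,
\[
\E\,2^{B[\eta(T\cup T')+\eta(T\cap T')-\eta(T)-\eta(T')]}=\sum_{P(a,b,c)>0}\frac{P(a,c)P(b,c)}{P(c)}\le1 .
\]
Thus each submodular inequality fails by more than $\zeta$ with probability at most $2^{-\zeta B}$. As $\zeta>0$ is arbitrary, every limit in distribution is almost surely admissible.

Now let $\eta$ be admissible. Then $0\le f_i(S)\le\eta(W_i)=1$. Define
\begin{equation}\label{eq:x}
x_i=\max_{1\le k\le N}\ \frac1k\avg_{|A|=k}\big(1-\eta(W_i\mid Z_A)\big)\in[0,1].
\end{equation}
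This is continuous in $\eta$ and gives \eqref{eq:level} for $s<N$. For $s=N$, both sides of \eqref{eq:level} equal one. It remains to show that $\sum_ix_i\le M$.

Let $k_i$ attain the maximum in \eqref{eq:x}, and relabel the files so that $k_1\le\dots\le k_F$. For $0\le i\le F$, put
\[
a_i(k)=\frac1k\avg_{|A|=k}\eta(Z_A\mid W_{[i]})\ge0 .
\]
Averaging the submodular inequalities shows that $ka_i(k)$, extended by zero at $k=0$, is concave in $k$. Hence $a_i(k)$ is nonincreasing in $k$; this is Han's inequality. Next, for every $A$,
\begin{align*}
\eta(Z_A\mid W_{[i-1]})-\eta(Z_A\mid W_{[i]})
&=\eta(W_i\mid W_{[i-1]})-\eta(W_i\mid Z_A\cup W_{[i-1]})\\
&\ge1-\eta(W_i\mid Z_A).
\end{align*}
Averaging over $|A|=k_i$ gives $a_{i-1}(k_i)\ge x_i+a_i(k_i)$. With $k_0=1$, we obtain
\[
a_{i-1}(k_{i-1})\ge a_{i-1}(k_i)\ge x_i+a_i(k_i).
\]
Summing over $i$ yields $\sum_ix_i\le a_0(1)\le M$.

\section{Proof of Lemma \ref{lem:decor}}\label{app:decor}
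We first prove a scalar inequality, in a form that also serves Theorem~\ref{thm:mimo}. Let $s\ge0$ be a random variable whose square is a sum of $K$ independent unit exponentials, and put $T(y)=\PP[s^2\ge y]$. We claim that, for all real $c$ and all $\tau\le\mu_K$,
\begin{equation}\label{eq:two}
\tfrac12\PP[s^2+2cs\ge\tau]+\tfrac12\PP[s^2-2cs\ge\tau]\le T(\tau).
\end{equation}
This is trivial for $\tau\le0$. For $\tau>0$, the two events are $s\ge\sqrt{c^2+\tau}\mp c$, and the product of these two thresholds is $\tau$. So the left side equals $\psi(v)/2$ for some $v\ge0$, where
\[
\psi(v)=T(\tau e^v)+T(\tau e^{-v}),\qquad
\psi'(v)=\frac{\tau^K}{(K-1)!}\Big(e^{-Kv-\tau e^{-v}}-e^{Kv-\tau e^v}\Big).
\]
The derivative has the sign of $\tau\sinh v-Kv$. This function is convex on $[0,\infty)$ and vanishes at zero, so once it is positive it stays positive. Therefore $\psi(v)\le\max\{\psi(0),\psi(\infty)\}=\max\{2T(\tau),1\}$. Since $\tau\le\mu_K$, we have $T(\tau)\ge1/2$, which proves \eqref{eq:two}.

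We now show that replacing one vector $u_j$ by a unit vector orthogonal to all the others, in a larger space if necessary, does not decrease the left side of \eqref{eq:decor}. Condition on $h_k$ for $k\ne j$. The constraints with $j\notin S$ do not change. For $S\ni j$, put $w_S=\sum_{k\in S\setminus\{j\}}h_ku_k$. After the replacement, the constraints with $j\in S$ together say
\[
|h_j|^2\ge\tau:=\max_{S\ni j}\big(t_S-\|w_S\|^2\big),
\]
and $\tau\le\ln2=\mu_1$. Before the replacement, the constraint of a maximizing set $S$ alone implies
\[
|h_j|^2+2\,\mathrm{Re}\langle h_ju_j,w_S\rangle\ge\tau,
\]
because $\|u_j\|\le1$. Write $h_j=\pm s\omega$, where $s=|h_j|$, the phase $\omega$ is uniform, and the sign is an independent fair coin. Given $\omega$, the last inequality reads $s^2\pm2cs\ge\tau$ for a real constant $c$. By \eqref{eq:two} with $K=1$, its probability is at most $\PP[|h_j|^2\ge\tau]$, as required.

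After doing this for $j=1,\dots,N$, the vectors are orthonormal, and the left side of \eqref{eq:decor} has become the right side.

\section{Proof of Lemma \ref{lem:sym}}\label{app:sym}
Pr\'ekopa's theorem \cite{prekopa} states that if $G(y,z)\ge0$ is log-concave on a Euclidean space, then $\int G(y,z)\,dz$ is log-concave in $y$. The set
\[
\mathcal K=\big\{(f,g):\ g\ge0,\ \ Rf(S)\le\log(1+\rho g(S))\text{ for all }S\big\}
\]
is convex, since the logarithm is concave. Hence $\Psi(f)=\int\mathbf 1_{\mathcal K}(f,g)\,e^{-g([N])}dg$ is log-concave in $f$.

For a permutation $\pi$ of $[N]$, let $f^\pi(S)=f(\pi S)$. The gains are i.i.d., so $\Psi(f^\pi)=\Psi(f)$. By log-concavity, the average $\bar f$ of all the $f^\pi$ satisfies $\Psi(\bar f)\ge\Psi(f)$. By assumption, $\bar f(S)\ge1-(N-|S|)x$ for every $S$. Since $\Psi$ is nonincreasing in each coordinate, $\Psi(\bar f)\le1-p_{R,\rho}(x)$.

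\section{Proofs of Theorem \ref{thm:main} and Proposition \ref{prop:other}}\label{app:main}
For achievability, Carath\'eodory's theorem lets us assume that the random vector $\mathbf x$ takes at most $F+1$ values. Use $U$ to choose among them, and apply Lemma~\ref{lem:ach}. That lemma also gives $\bar p^{\,*}\le\bar p_{\mathrm{MDS}}(\rho)$ in every setting.

For the converse, fix a sequence of schemes. Let $\epsilon_i(\delta)$ be the upper limit of the probability that more than $\delta B$ bits of file $i$ are wrong. Let $Q^{(i)}$ be the Gram matrix of $X_1/\sqrt n,\dots,X_N/\sqrt n$ when file $i$ is requested. It is positive semidefinite with diagonal entries at most one. For fixed phases,
\begin{equation}\label{eq:gram}
e_S=\sum_{j,k\in S}h_j\overline{h_k}\,Q^{(i)}_{jk}.
\end{equation}
The variables $\eta$ and $Q^{(i)}$ lie in compact sets. Pass to a subsequence along which $(\eta,Q^{(1)},\dots,Q^{(F)},g)$ converges in distribution, jointly with the phases if they are fixed. From now on these symbols denote the limit. Independence is preserved under convergence in distribution, so $\eta$ is independent of $g$. Lemma~\ref{lem:memory} gives a random vector $\mathbf x=\mathbf x(\eta)\in\mathcal X$ satisfying \eqref{eq:level}.

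The conditions $R(f_i(S)-H_2(\delta))\le\log(1+\rho e_S)+\zeta$, for all $S$, define a closed set. Lemma~\ref{lem:cut} and the portmanteau theorem, followed by $\zeta\downarrow0$, give
\begin{equation}\label{eq:limit}
1-\epsilon_i(\delta)\le\PP\Big[\forall S:\ R\big(f_i(S)-H_2(\delta)\big)\le\log(1+\rho e_S)\Big].
\end{equation}

\emph{Setting B.} Here $e_S=g(S)$. Conditioning on $\eta$ and applying Lemma~\ref{lem:sym} gives $\epsilon_i(0)\ge1-\E\Psi(f_i)\ge\E\,p(x_i)$.

\emph{Setting A.} Here $(\eta,Q^{(i)})$ is independent of $h$. Condition on it, and choose vectors $u_j$ with Gram matrix $Q^{(i)}$. The thresholds $t_S=(2^{Rf_i(S)}-1)/\rho$ are at most $\ln2$, by $f_i\le1$ and \eqref{eq:cond}. By Lemma~\ref{lem:decor}, the right side of \eqref{eq:limit} with $\delta=0$ is at most $\E\Psi(f_i)$. Again $\epsilon_i(0)\ge\E\,p(x_i)$.

This proves the description of the achievable vectors. The function $y\mapsto\min\{y,\pc\}$ is nondecreasing and concave, so
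\begin{equation}\label{eq:average}
\sum_iq_i\min\{\epsilon_i(0),\pc\}\ge\E\sum_iq_i\min\{p(x_i),\pc\}\ge\bar p_{\mathrm{MDS}}(\rho).
\end{equation}
Theorem~\ref{thm:main} follows.

\emph{Setting C, which includes A.} We use the following result of Veraar \cite{veraar}: for independent fair signs $\xi_j$ and real numbers $a_{jk}$,
\[
\PP\Big[\sum_{j<k}a_{jk}\xi_j\xi_k\ge0\Big]\ge\frac{2\sqrt3-3}{15}>0.03 .
\]
The phases are independent of $(\eta,Q^{(i)},g)$. Condition on this triple, and suppose that $Rf_i(S)>\log(1+\rho g(S))$ for some $S$. Multiplying the phases by independent fair signs does not change their law. Hence the off-diagonal part of \eqref{eq:gram} is nonpositive with probability at least $0.03$. In that case $e_S\le g(S)$, and the event in \eqref{eq:limit} with $\delta=0$ fails. Thus $\epsilon_i(0)\ge0.03\,(1-\E\Psi(f_i))\ge0.03\,\E\,p(x_i)$.

\emph{Setting D.} In every setting, $e_S\le Ng(S)$ by the Cauchy--Schwarz inequality. Put $\kappa=1-H_2(\delta)$. By \eqref{eq:level}, the function $(f_i-H_2(\delta))/\kappa$ satisfies the hypothesis of Lemma~\ref{lem:sym} with $x=x_i/\kappa$. Therefore, in every setting,
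\begin{equation}\label{eq:general}
\epsilon_i(\delta)\ge\E\,p_{\kappa R,\,N\rho}(x_i/\kappa).
\end{equation}
Averaging as in \eqref{eq:average}, with $\delta=0$, gives both lower bounds of Proposition~\ref{prop:other}.

\section{Proofs of Propositions \ref{prop:dmt} and \ref{prop:parity}}\label{app:char}
\emph{Proposition~\ref{prop:dmt}.} The BER is at most the FER. So it suffices to prove achievability for the FER, which follows from Lemma~\ref{lem:ach} and \eqref{eq:d}, and the converse for the BER.

Fix $\delta\in(0,1/2)$. The limiting BER $b_i$ of file $i$ is at least $\delta\epsilon_i(\delta)$. By Carath\'eodory's theorem, the vector of expectations in \eqref{eq:general} is a mixture of at most $F+1$ points, one of which has weight at least $1/(F+1)$. So for each $\rho$ there is $\mathbf x(\rho)\in\mathcal X$ with
\[
b_i(\rho)\ge\frac{\delta}{F+1}\,p_{\kappa R,\,N\rho}\big(x_i(\rho)/\kappa\big)\qquad\text{for all }i.
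\]
Let $\mathbf x^\delta$ be a limit point of $\mathbf x(\rho)$ as $\rho\to\infty$. Since $p$ is nonincreasing, $d_i\le d(\kappa r,y)$ for every $y>x_i^\delta/\kappa$. Let $\mathbf x$ be a limit point of $\mathbf x^\delta$ as $\delta\downarrow0$. Then $\kappa\to1$, and so $d_i\le d(r,y)$ for every $y>x_i$. For $y$ slightly above $x_i$, the index set in \eqref{eq:d} is the same as at $x_i$. Letting $y\downarrow x_i$ gives $d_i\le d(r,x_i)$.

Finally, for an integer $d\in[N]$, we have $d(0,x)\ge d$ exactly when $(N-d+1)x\ge1$. This gives \eqref{eq:tradeoff}.

\emph{Proposition~\ref{prop:parity}.} Condition \eqref{eq:cond} holds for large $\rho$, so $\bar p^{\,*}$ is given by \eqref{eq:mds}. A file with $p(x_i)<\pc$ has $x_i\ge1/N$, so there are at most $N$ such files.

If there are at most $N-1$, the average FER is at least $\pc\sum_{i\ge N}q_i$. The parity placement has average FER at most this value plus $O(\rho^{-2})$, by \eqref{eq:bounds}.

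If there are exactly $N$, each has $x_i=1/N$, and it is best to choose the most popular ones. The $N$ cuts of size one fail independently, and the larger cuts contribute $O(\rho^{-2})$. Hence $\rho\,p(1/N)\to N(2^{R/N}-1)$. Since $\rho\,\pc\to\beta(2^R-1)$, the better of the two cases gives \eqref{eq:parity}.

\section{Proof of Theorem \ref{thm:mimo}}\label{app:mimo}
Lemma~\ref{lem:memory} does not involve the channel. The proof of Lemma~\ref{lem:ach} applies with independent Gaussian codewords on all antennas, since the new cut values also have continuous distributions. We give the changes in the other three lemmas.

\emph{Cut bound.} Now $V$ is a $K\times n$ matrix. Put $\Sigma_0=I+VV^\dagger/n$. Let $\lambda$ be the average of the densities $\lambda_\Sigma$ with i.i.d.\ $\mathcal{CN}(0,\Sigma)$ columns, over all positive definite $\Sigma$ for which $n\Sigma$ has Gaussian-integer entries of modulus at most $n^2$. There are polynomially many. Rounding $\Sigma_0$ and adding $(K/n)I$ gives, with probability tending to one, such a matrix with $\Sigma_0\preceq\Sigma\preceq\Sigma_0+(2K/n)I$. Since $Y'Y'^\dagger=n\Sigma_0+o_P(n)$ and $\|\Xi\|^2=nK+o_P(n)$,
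\[
\ln\frac{\phi(\Xi)}{\lambda_\Sigma(Y')}=n\ln\det\Sigma+\tr(\Sigma^{-1}Y'Y'^\dagger)-\|\Xi\|^2\le n\ln\det\Sigma_0+o_P(n).
\]
By \eqref{eq:spectrum}, Lemma~\ref{lem:cut} holds with $\det\Sigma_0$ in place of $1+\rho e_S$. This is a continuous function of the channel and of the Gram matrix of the $NL$ normalized antenna signals.

\emph{Decorrelation.} Represent that Gram matrix by row vectors of norm at most one. Consider one antenna, with channel column $h$ and row vector $\alpha v$, where $\|v\|=1$ and $0\le\alpha\le1$. Condition on all other columns. For a cut $S$ containing this antenna, let $A$ be the sum of the column-times-row products of its other antennas. Put
\[
b=Av^\dagger,\qquad G_S=I+\rho AA^\dagger,\qquad G'_S=G_S-\rho bb^\dagger,
\]
so that $I\preceq G'_S\preceq G_S$. The determinant of the cut is
\[
\det\big(G'_S+\rho(\alpha h+b)(\alpha h+b)^\dagger\big)=\det G_S+\ell_S(h)+\rho\alpha^2h^\dagger\adj(G'_S)h,
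\]
where $\ell_S$ is real-linear. If the row is replaced by a unit vector orthogonal to all other rows, the determinant becomes $\det G_S+\rho h^\dagger\adj(G_S)h$.

For a unit vector $z$, the number $z^\dagger\adj(G)z$ is the determinant of the compression of $G$ to $z^\perp$. Hence $1\le z^\dagger\adj(G'_S)z\le z^\dagger\adj(G_S)z$. Write $h=\pm sz$ with $s=\|h\|$, a uniform direction $z$ and a fair sign, and condition on $z$. After the replacement, the constraints that involve this antenna say
\[
s^2\ge\tau:=\max_S\frac{2^{Rf_i(S)}-\det G_S}{\rho\,z^\dagger\adj(G_S)z},
\]
and $\tau\le(2^R-1)/\rho\le\mu_K$. Before the replacement, the maximizing cut implies $s^2\pm2cs\ge\tau$ for a real constant $c$. By \eqref{eq:two}, the replacement does not lower the probability that all constraints hold. After $NL$ replacements, the determinant of each cut is $\det(I+\rho\sum_{j\in S}H_jH_j^\dagger)$.

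\emph{Symmetrization.} For $L\ge K$, the matrices $H_jH_j^\dagger$ are i.i.d.\ with the Wishart density, which is proportional to $(\det G)^{L-K}e^{-\tr G}$ on the positive definite cone. This density is log-concave, and $\log\det$ is concave. So the proof of Lemma~\ref{lem:sym} applies with these matrices in place of the gains.

The argument for setting A in Appendix~\ref{app:main} now proves the theorem.

\end{document}
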